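\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{On the Calibration of Weighted Votes in Arbitrary Crowds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vote shares of a crowd are often read as class probabilities. Singer et al.\ recently proved that a weighted majority vote is asymptotically calibrated if and only if the average annotator error vanishes. They assume conditionally independent annotators, vanishing weights, and vote shares that converge to a different limit for each class. We study the problem without these assumptions. For every finite crowd, we show that the calibration error is comparable to the average annotator error as soon as class separation exceeds an explicit threshold, which allows heavy annotators and a constant level of dependence. The threshold is sharp, and for independent annotators we find the optimal order of the comparison for every weight vector. Without separation the equivalence is false. We replace it by a two-sided estimate with universal constants, which characterizes asymptotic calibration whenever the vote concentrates: the crowd must identify a block of a partition of the classes, and report nothing but the prior inside that block. For Majority Vote in an independent crowd, this gives an explicit necessary and sufficient condition with no further assumption.
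\end{abstract}

\section{Introduction}

Labels for machine learning are commonly obtained by asking several annotators, human or artificial, and combining their answers. The simplest combination is a weighted vote. Besides a winning label, it returns a share for each class, and a user may act on this share as if it were the probability that the class is correct. Doing so is justified when the vote is calibrated.

\citet{singer} gave a criterion for this to happen in a large crowd: within a class $\mathcal G$ of weighted votes, the calibration error vanishes exactly when the annotators become perfect on average. They left open what happens outside $\mathcal G$, and what happens when the annotators are not conditionally independent. Both questions arise in practice. Panels are small, a few trusted annotators may carry much of the weight, some classes look alike to the whole crowd, and language models tend to make the same mistakes.

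\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item We turn the criterion of \citet{singer} into two-sided inequalities for finite crowds, with arbitrary weights and dependent annotators (Theorem~\ref{thm:finite}), and we give matching examples (Proposition~\ref{prop:sharp}). On $\mathcal G$, the $L^1$ calibration error is asymptotic to twice the average annotator error.
\item We characterize asymptotic calibration with no separation or independence assumption, for every vote that concentrates given the true label (Theorem~\ref{thm:partition}). This yields the exact amount of separation that the original criterion needs (Corollary~\ref{cor:separation}), and explicit criteria for equal and for generic weights (Theorem~\ref{thm:explicit}).
\item We show that independent crowds retain a gap between perfect and weakly informative calibrated votes as long as every weight is below $1/2$. For Majority Vote we determine this gap exactly (Theorem~\ref{thm:gap}).
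\end{enumerate}

\section{Related work}

\paragraph{Aggregation of crowd labels.}
The conditionally independent model goes back to \citet{ds}. The classification error of weighted votes in this model is studied by \citet{bk} and \citet{ka}. Correlated voters are considered by \citet{ladha} and, for panels of language models, by \citet{ising}. The closest work to ours is \citet{singer}, whose theorem is recalled in Section~\ref{sec:finite}. We know of no later strengthening of it.

\paragraph{Calibration of averages.}
\citet{rg} prove that a nontrivial average of distinct calibrated forecasts is uncalibrated; see also \citet{ddm}. This does not cover votes, because a hard label is calibrated only if it is always right. \citet{jiang} show that, in a calibrated ensemble, the error rate of the members equals their disagreement rate. The proof of Theorem~\ref{thm:gap} starts from the matrix form of that identity. The posterior given any statistic is calibrated \citep{vaic}, and this includes the posterior given a block of classes. Theorem~\ref{thm:partition} is a quantitative converse for votes.

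\paragraph{Probabilistic tools.}
We use antisymmetric test functions as in the method of exchangeable pairs \citep{stein}, and we condition on one vote as in size-bias couplings \citep{gr}. Lemma~\ref{lem:round} is an approximate form of the block structure of idempotent stochastic matrices \citep{doob}. The Fourier argument in Lemma~\ref{lem:fourier} follows the moment-matching method of \citet{dks}. The eigenvalue inequality behind Theorem~\ref{thm:gap} parallels the trickling-down argument of \citet{opp}.

\section{Problem setting: crowds without assumptions}

\paragraph{Preliminaries.}
The true label $Y$ takes values in $[K]=\{1,\dots,K\}$, where $K\ge2$, with prior $\pi_j=\PP(Y=j)>0$. We write $\PP_j$ and $\E_j$ for conditioning on $Y=j$. A \emph{crowd} is any joint law of $Y$ and of annotations $Y_1,\dots,Y_R\in[K]$. We call it \emph{independent} if the annotations are independent given $Y$. For deterministic weights $\omega$ in the simplex $\Delta_R$, set
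\[
\Phi=\sum_{r=1}^R\omega_r e_{Y_r}\in\Delta_K,\qquad w=\max_r\omega_r,\qquad s=\|\omega\|_2 ,
\]
where $e_1,\dots,e_K$ is the standard basis. Note that $s^2\le w\le s$. Majority Vote has $w=1/R$ and $s=1/\sqrt R$. Limits are taken as $R\to\infty$ with $K$ and $\pi$ fixed; the weights and the crowd may change arbitrarily with $R$.

\paragraph{Calibration error.}
Let $Z=e_Y$ and $\eta=\E[Z\mid\Phi]$.

\begin{definition}
For $1\le p<\infty$, put $\CE_p=(\E\|\eta-\Phi\|_p^p)^{1/p}$. The vote is \emph{calibrated} if $\CE_p=0$, and \emph{asymptotically calibrated} if $\CE_p\to0$.
\end{definition}

Since $K^{1/p-1}\CE_1\le\CE_p\le\CE_1^{1/p}$, neither notion depends on $p$. We state our bounds for $p=1$.

\paragraph{Error, separation and dependence.}
The mean confusion matrix $A$ has rows $A^{(j)}=\E_j\Phi$. Its entries and the \emph{average annotator error} are
\[
A_{jk}=\sum_r\omega_r\PP_j(Y_r=k),\qquad
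\eps=\sum_r\omega_r\PP(Y_r\ne Y)=\sum_{j\ne k}\pi_jA_{jk}.
\]
Sums over $j\ne k$ run over ordered pairs. Observe that $\eps\to0$ if and only if $A\to I$. We write $\TV$ for the total variation distance, that is, half the $\ell^1$ distance.

\begin{definition}
Let $d_{jk}=\TV(A^{(j)},A^{(k)})$. Two classes $j\ne k$ are \emph{confusable} if $A_{jk}+A_{kj}>0$. The \emph{separation} $d$ is the minimum of $d_{jk}$ over confusable pairs, with $d=1$ if there are none.
\end{definition}

\begin{definition}
The \emph{dependence} of the crowd is
\[
\rho=\max\ \TV\big(\PP_j(Y_t\in\cdot\mid Y_r=k),\ \PP_j(Y_t\in\cdot)\big),
\]
where the maximum is over $r\ne t$ and $j\ne k$ with $\PP_j(Y_r=k)>0$, and an empty maximum is $0$. We put $\gamma=\rho+(1-\rho)w$.
\end{definition}

Thus $\rho$ measures how much one annotator's mistake tells us about another annotator's answer. An independent crowd has $\rho=0$ and $\gamma=w$.

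\section{Theoretical Analysis of Weighted Votes in Finite Crowds}\label{sec:finite}

\citet{singer} consider independent crowds. Their class $\mathcal G$ consists of the sequences of votes such that $s\to0$ and, for each $j$, $\Phi$ converges in $\PP_j$-probability to a deterministic vector, these $K$ vectors being distinct. Their Theorem~1 states that, on $\mathcal G$,
\begin{equation}\label{eq:equiv}
\CE_p\to0\quad\Longleftrightarrow\quad A\to I .
\end{equation}

\paragraph{Calibration error is comparable to annotator error.}

\begin{theorem}\label{thm:finite}
Let $R$, $K$, $\pi$ and $\omega$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item Every crowd satisfies
\[
\tfrac12(d-2\gamma)\,\eps\ \le\ \CE_1\ \le\ 2\eps .
\]
\item Every independent crowd satisfies
\[
\CE_1\ \ge\ \frac25\sum_{j\ne k:\ d_{jk}>2w}\pi_jA_{jk}\Big(1-\frac{2w}{d_{jk}}\Big)^{3/2}\min\Big\{1,\frac{d_{jk}}s\Big\}.
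\]
In particular, $\CE_1\ge\frac1{13}\,\eps\min\{1,d/s\}$ when $d\ge3w$.
\item Every independent crowd with $d>2w$ satisfies
\[
\CE_1\ \ge\ 2\eps\,\Big(1-K\exp\Big(-\frac{(d-2w)^2}{2s^2}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) immediately gives the following.

\begin{corollary}\label{cor:dep}
The equivalence \eqref{eq:equiv} holds for every sequence of crowds and weights such that $\liminf(d-2\gamma)>0$.
\end{corollary}

\paragraph{Interpretation.}
On $\mathcal G$, bounded convergence gives $\liminf d>0$, while $\gamma=w\le s\to0$. Corollary~\ref{cor:dep} therefore contains the theorem of \citet{singer}. It does not require the weights to vanish, the annotators to be independent, or the vote to converge or concentrate. On $\mathcal G$ itself, part (c) sharpens \eqref{eq:equiv} to
\[
\CE_1=(2-o(1))\,\eps ,
\]
however fast $\eps$ decreases. For Majority Vote the $o(1)$ term is exponentially small in $R$.

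\paragraph{The thresholds are sharp.}

\begin{proposition}\label{prop:sharp}
The following crowds exist, each with a uniform prior.
\begin{enumerate}[label=(\roman*)]
\item For all $R,m\ge2$, an independent crowd with $K=Rm$ whose Majority Vote is calibrated, although $\eps=1-1/R$ and $d=2w(1-1/m)$.
\item For all $R\ge2$, all $\omega$ and all $\rho\in(0,1/2)$, a binary crowd with dependence $\rho$, $d=2\rho$, $\eps=1/2-\rho$ and $\CE_1\le s$.
\item For all $\omega$ and all $d\in(0,1)$, an independent binary crowd with separation $d$, $\eps=(1-d)/2$ and $\CE_1\le d/s+\sqrt2\,s$. If $d\ge3w$, it satisfies $\CE_1\le6\,\eps\min\{1,d/s\}$.
\end{enumerate}
\end{proposition}

By (i), the factor $2$ in the threshold $2w$ cannot be lowered uniformly in $K$. By (ii), Corollary~\ref{cor:dep} fails if $\liminf(d-2\gamma)=0$ is allowed. By (iii), for every weight vector and every $d\in[3w,1)$, the infimum of $\CE_1/\eps$ over independent crowds of separation $d$ is $\min\{1,d/s\}$ up to universal constants.

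\section{Calibration without class separation}\label{sec:partition}

\paragraph{Calibrated votes come from partitions.}
Let $\cP$ be a partition of $[K]$, and let $B(j)$ be the block containing $j$. Let $\pi^B$ be the prior conditioned on a block $B$. Let $\mu_j$ and $\mu_B$ be the laws of $\Phi$ given $Y=j$ and given $Y\in B$. Define
\[
D(\cP)=\sum_j\pi_j\TV\big(A^{(j)},\pi^{B(j)}\big),\qquad
T(\cP)=\sum_j\pi_j\TV\big(\mu_j,\mu_{B(j)}\big).
\]
The first quantity is small when the expected vote is the prior on the correct block. The second is small when the vote does not distinguish classes within a block. Finally, put
\[
\Lambda=\min_{\cP}\big(D(\cP)+T(\cP)\big),\qquad \tau=\E\|\Phi-A^{(Y)}\|_1 .
\]
For an independent crowd, $\E\|\Phi-A^{(Y)}\|_2^2\le s^2$, and so $\tau\le\sqrt K\,s$.

\begin{theorem}\label{thm:partition}
For every crowd and all $R$, $K$, $\pi$ and $\omega$,
\[
\frac{\Lambda}{166}-\tau\ \le\ \CE_1\ \le\ 2\Lambda+\tau
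\qquad\text{and}\qquad
\min_{\cP}D(\cP)\le55\,(\CE_1+\rho+s^2).
\]
In particular, if $\tau\to0$, the vote is asymptotically calibrated if and only if $\Lambda\to0$.
\end{theorem}

\paragraph{Interpretation.}
The partition into singletons has $D=\eps$ and $T=0$, so it corresponds to the condition $A\to I$. The other partitions give the calibrated votes that $\mathcal G$ excludes. For instance, a crowd that recognizes dogs but guesses the breed from the prior is asymptotically calibrated. The next result says exactly how much separation rules out these other solutions. For Majority Vote the answer is of order $1/\sqrt R$.

\begin{corollary}\label{cor:separation}
Fix a sequence of weights with $s\to0$ and numbers $d_R\in(0,1)$. The equivalence \eqref{eq:equiv} holds for all sequences of independent crowds with separation at least $d_R$ if and only if $\liminf d_R/s>0$.
\end{corollary}

\paragraph{Explicit criteria.}
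The term $T$ cannot be dropped, and it is sensitive to the arithmetic of the weights (Appendix~\ref{app:example}). For equal weights and for generic weights, it can be expressed through the individual confusion matrices. Given $v\in\mathbb R^K$ with $v_K=0$, let $c_n^j(v)$ be the sum over $r$ of the $n$th cumulants of $v_{Y_r}$ under $\PP_j$. Set
\begin{align*}
\kappa_n(j,k)&=\max\big\{|c_n^j(v)-c_n^k(v)|:\ v_K=0,\ \|v\|_2^2+c_2^j(v)+c_2^k(v)\le1\big\},\\
H(j,k)&=\sum_r\sum_l\Big(\sqrt{\PP_j(Y_r=l)}-\sqrt{\PP_k(Y_r=l)}\Big)^2 .
\end{align*}

\begin{theorem}\label{thm:explicit}
Consider any sequence of independent crowds. Below, maxima are over pairs $j,k$ in a common block of $\cP_R$.
\begin{enumerate}[label=(\alph*)]
\item Majority Vote is asymptotically calibrated if and only if there are partitions $\cP_R$ such that $D(\cP_R)\to0$ and $\max\kappa_n(j,k)\to0$ for every fixed $n\ge1$.
\item Suppose that $s\to0$ and that the $2^R$ subset sums of $\omega$ are distinct, as they are for almost every $\omega$. The vote is asymptotically calibrated if and only if there are partitions $\cP_R$ such that $D(\cP_R)\to0$ and $\max H(j,k)\to0$.
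\end{enumerate}
\end{theorem}

\paragraph{Small crowds and heavy annotators.}
A block structure persists when the vote does not concentrate. Say that a stochastic matrix $A$ has \emph{property $(\mathrm S_\lambda)$} if $\pi_jA_{jk}=\pi_kA_{kj}$ for all $j,k$ and its eigenvalues lie in $[0,\lambda]\cup\{1\}$.

\begin{theorem}\label{thm:gap}
Consider independent crowds.
\begin{enumerate}[label=(\alph*)]
\item If $w\le w_0<1/2$ and $\CE_1\to0$, every limit point of $A$ has property $(\mathrm S_\lambda)$ with $\lambda=w_0/(1-w_0)$.
\item If $R\ge3$ and Majority Vote is calibrated, then $A$ has property $(\mathrm S_{1/R})$.
\end{enumerate}
Property $(\mathrm S_\lambda)$ implies that, for some partition, $A$ is block diagonal and
\begin{equation}\label{eq:diag}
\pi_j^{B(j)}\le A_{jj}\le\pi_j^{B(j)}+\lambda\big(1-\pi_j^{B(j)}\big)\qquad\text{for all }j .
\end{equation}
In case (b), the upper bound is attained for every prior and every partition. For $R=2$ there is no gap: every number in $[0,1]$ is an eigenvalue of $A$ for some calibrated Majority Vote.
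\end{theorem}

\paragraph{Interpretation.}
Within a block, the annotators of a calibrated Majority Vote are on average no more accurate than one expert together with $R-1$ annotators who guess from the prior. On a binary task with $R\ge3$ independent annotators, calibration forces either $\eps=0$ or $d\le1/R$.

\section{Conclusion}

\paragraph{Contributions}
Above a sharp separation threshold, the calibration error of a weighted vote is governed by the error of its annotators, also in finite and dependent crowds. Without separation, further calibrated votes appear. Among votes that concentrate, they are exactly those described by partitions of the classes. These results address both theoretical questions left open by \citet{singer}.

\paragraph{Limitations}
The weights are deterministic, so weights learned from the item being labeled are not covered. When the vote neither concentrates nor meets the separation threshold, we do not obtain a full characterization. The explicit forms in Theorem~\ref{thm:explicit} concern equal and generic weights only. The constants $2/5$, $55$ and $166$ are not optimized, and we report no experiments.

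\appendix
\section{Appendix}

We use the standard inequalities
\begin{equation}\label{eq:hell}
1-\alpha\le\TV(P,P')\le\sqrt{1-\alpha^2},\qquad \alpha=\sum_x\sqrt{P(x)P'(x)},
\end{equation}
and the fact that the affinity $\alpha$ is multiplicative over product measures.

\subsection{Proofs for Section~\ref{sec:finite}}

\begin{lemma}\label{lem:test}
If the functions $g_{jk}:\Delta_K\to[-1,1]$ satisfy $g_{kj}=-g_{jk}$ for all $j,k$, then
\[
\CE_1\ge\sum_{j\ne k}\pi_j\E_j[\Phi_k\,g_{jk}(\Phi)].
\]
\end{lemma}

\begin{proof}
The right-hand side is $\E\sum_{j,k}\eta_j\Phi_kg_{jk}(\Phi)$. Antisymmetry gives $\sum_{j,k}\Phi_j\Phi_kg_{jk}(\Phi)=0$, so it also equals
\[
\E\sum_j(\eta_j-\Phi_j)\sum_k\Phi_kg_{jk}(\Phi).
\]
The inner sum lies in $[-1,1]$.
\end{proof}

We evaluate such terms by conditioning on one vote. For any function $g$,
\begin{equation}\label{eq:sizebias}
\E_j[\Phi_k\,g(\Phi)]=\sum_r\omega_r\PP_j(Y_r=k)\,\E_j[g(\Phi)\mid Y_r=k],
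\end{equation}
where null events are omitted. The coefficients on the right sum to $A_{jk}$.

Our tests are built from the following affine functions. Let $\sigma^{jk}\in\{-1,0,1\}^K$ be the coordinatewise sign of $A^{(j)}-A^{(k)}$, and set
\begin{equation}\label{eq:f}
f_{jk}(x)=\frac12\Big\langle\sigma^{jk},\,x-\frac{A^{(j)}+A^{(k)}}2\Big\rangle
=\frac{d_{jk}}2+\frac12\big\langle\sigma^{jk},\,x-A^{(j)}\big\rangle .
\end{equation}
Then $f_{kj}=-f_{jk}$, and $|f_{jk}|\le1$ on $\Delta_K$. Moreover,
\begin{equation}\label{eq:V}
f_{jk}(\Phi)=\frac{d_{jk}}2+\sum_tV_t,\qquad
V_t=\frac{\omega_t}2\big\langle\sigma^{jk},\,e_{Y_t}-\E_je_{Y_t}\big\rangle .
\end{equation}
Under $\PP_j$, the variable $V_t$ is centered and ranges in an interval of length $\omega_t$. Hence $|V_t|\le\omega_t$ and $\E_jV_t^2\le\omega_t^2/4$.

\begin{lemma}\label{lem:linear}
Define
\[
\delta=\sum_{j\ne k}\pi_jA_{jk}d_{jk},\qquad
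\Gamma=\frac12\sum_{j\ne k}\pi_j\big\|\E_j[\Phi_k(\Phi-A^{(j)})]\big\|_1 .
\]
Every crowd satisfies $\delta\le2\CE_1+2\Gamma$ and $\Gamma\le\min\{\gamma\eps,\ \rho+s^2,\ \tau/2\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:test} with $g_{jk}=f_{jk}$, together with \eqref{eq:f}, gives $\CE_1\ge\delta/2-\Gamma$. Moving the norm inside the expectation and using $\sum_k\Phi_k=1$ gives $\Gamma\le\tau/2$. Next, for $k\ne j$,
\[
\frac12\big\|\E_j[\Phi\mid Y_r=k]-A^{(j)}\big\|_1
\le\sum_t\omega_t\TV\big(\PP_j(Y_t\in\cdot\mid Y_r=k),\PP_j(Y_t\in\cdot)\big)
\le\omega_r+\rho(1-\omega_r).
\]
By \eqref{eq:sizebias}, $\Gamma\le\sum_r\omega_r\PP(Y_r\ne Y)\,(\rho+(1-\rho)\omega_r)$. This is at most $\gamma\eps$, and also at most $\rho+s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
By Jensen's inequality, $\CE_1\le\E\|Z-\Phi\|_1=2\E(1-\Phi_Y)=2\eps$. Every pair $j\ne k$ with $A_{jk}>0$ is confusable, so $\delta\ge d\eps$. Lemma~\ref{lem:linear} then gives $d\eps\le2\CE_1+2\gamma\eps$.
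\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
Take $g_{jk}=0$ if $d_{jk}\le2w$. For any other pair, set
\[
\beta=1-\frac{2w}{d_{jk}},\qquad
\xi=\frac{\sqrt\beta}{\max\{s,d_{jk}\}},\qquad
u=\xi\beta d_{jk}=\beta^{3/2}\min\Big\{1,\frac{d_{jk}}s\Big\}\le1,
\]
and take $g_{jk}=\sin(\xi f_{jk})$. This family is antisymmetric because $\xi$ is symmetric in $j,k$. By Lemma~\ref{lem:test} and \eqref{eq:sizebias}, it suffices to show that $\E_j[g_{jk}(\Phi)\mid Y_r]\ge2u/5$ for every $r$.

Let $z_t=\E_je^{\mathrm i\xi V_t}$. We have $\xi\omega_t\le1$, $\cos x\ge1-x^2/2$ and $|\sin x-x|\le|x|^3/6$. Therefore
\[
\operatorname{Re}z_t\ge1-\frac{\xi^2\omega_t^2}8\ge\frac78,\qquad
|\operatorname{Im}z_t|\le\frac{\xi^3\omega_t^3}{24},\qquad
|\arg z_t|\le\frac{\xi^3\omega_t^3}{21}.
\]
Since $\xi^2s^2\le\beta$ and $w<d_{jk}/2$, we can write $\prod_{t\ne r}z_t=be^{\mathrm i\theta}$ with
\[
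b\ge1-\frac{\xi^2s^2}8\ge\frac78,\qquad
|\theta|\le\frac{\xi^3ws^2}{21}\le\frac{\xi\beta w}{21}\le\frac u{42}.
\]
Independence and \eqref{eq:V} give
\[
\E_j[g_{jk}(\Phi)\mid Y_r]=b\,\sin\big(\xi(d_{jk}/2+V_r)+\theta\big).
\]
As $|V_r|\le w$, we have $\beta d_{jk}/2\le d_{jk}/2+V_r\le d_{jk}$. So the angle lies in $[10u/21,\,43/42]$, where the sine is increasing. Since $\sin x\ge\frac{24}{25}x$ on $[0,10/21]$, the conditional expectation is at least
\[
\frac78\cdot\frac{24}{25}\cdot\frac{10u}{21}=\frac{2u}5 .
\]
The last assertion follows from $\frac25\,3^{-3/2}>\frac1{13}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(c)]
Write $l\sim j$ when $l$ and $j$ are confusable. Let $h_j(x)$ be the indicator that $f_{jl}(x)>0$ for all $l\sim j$, and let $h=(h_1,\dots,h_K)$. The coordinates of $\eta-\Phi$ sum to zero, so
\[
\tfrac12\CE_1\ge\E\langle\eta-\Phi,h(\Phi)\rangle
=\sum_{j\ne k}\pi_j\E_j\big[\Phi_k\,(h_j(\Phi)-h_k(\Phi))\big].
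\]
Only pairs $k\sim j$ contribute. For these, $f_{kj}=-f_{jk}$ gives
\[
h_j-h_k\ge1-\sum_{l\sim j}\mathbb I\{f_{jl}\le0\}-\mathbb I\{f_{jk}\le0\},
\]
with at most $K$ indicators on the right. For $l\sim j$, the decomposition \eqref{eq:V} for the pair $(j,l)$ gives $f_{jl}(\Phi)\ge d/2-w+\sum_{t\ne r}V_t$. By Hoeffding's inequality,
\[
\PP_j\big(f_{jl}(\Phi)\le0\mid Y_r\big)\le\exp\Big(-\frac{2(d/2-w)^2}{s^2}\Big).
\]
Applying \eqref{eq:sizebias} and summing over $j\ne k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Split the classes into groups $G_1,\dots,G_R$ of size $m$. Annotator $r$ reports $Y$ if $Y\in G_r$, and otherwise reports an independent uniform element of $G_r$. The vote determines the profile $y\in G_1\times\dots\times G_R$. The probability that the profile is $y$ and $Y=y_r$ equals $1/(Rm^R)$ for each $r$. So the posterior is uniform on the $R$ reported labels, and equals $\Phi$.

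Exactly one annotator is right, so $\eps=1-1/R$. Two classes are confusable exactly when they lie in different groups. Their rows then differ only on those two groups, and each group contributes $(1-1/m)/R$ to the total variation distance.

For (ii) and (iii), code the labels by $\pm1$ and put $S=\sum_r\omega_rY_r$. Then $\CE_1=\E\big|\E[Y\mid S]-S\big|$.

(ii) Let $M$ be uniform on $\{\pm\sqrt{2\rho}\}$. Given $M$, let $Y,Y_1,\dots,Y_R$ be independent signs with mean $M$. Then $\E[Y_r\mid Y]=2\rho Y$, which gives the values of $d$ and $\eps$. Given $Y$ and the event $Y_r\ne Y$, the variable $M$ is uniform, so every other $Y_t$ has mean zero. The dependence is therefore $\rho$. Finally, $\E[Y\mid S]=\E[M\mid S]$, whence $\CE_1\le\E|M-S|\le s$.

(iii) Let the annotators be independent given $Y$, with $\E[Y_r\mid Y]=a_rY$. Take $a_r=d$ if $d>s$, and $a_r=d\omega_r/s^2\le1$ if $d\le s$. In both cases $\sum_r\omega_ra_r=d$, so the separation is $d$ and $\eps=(1-d)/2$.

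If $d>s$, then $\CE_1\le2\eps\le d/s$. If $d\le s$, then $\E S^2\le d^2+s^2\le2s^2$. Also, $\E|\E[Y\mid S]|$ is the total variation distance between the two conditional laws of $S$. Applying \eqref{eq:hell} to the laws of the whole profile bounds it by
\[
\Big(1-\prod_r(1-a_r^2)\Big)^{1/2}\le\|a\|_2=d/s .
\]
This proves $\CE_1\le d/s+\sqrt2\,s$.

Now let $d\ge3w$, so that $s\le d/(3s)$. If $d\le\min\{s,1/2\}$, then $\eps\ge1/4$ and $\CE_1\le\frac32\,d/s\le6\eps d/s$. Otherwise $\min\{1,d/s\}\ge1/2$, and $\CE_1\le2\eps$ suffices.
\end{proof}

\subsection{Proofs for Section~\ref{sec:partition}}

We view $\pi$ as a row vector, so that $\pi A=\E\Phi$.

\begin{lemma}\label{lem:round}
There is a partition $\cP$ with $D(\cP)\le27\delta+\TV(\pi A,\pi)$.
\end{lemma}

\begin{proof}
Let $\delta_j=\sum_kA_{jk}d_{jk}$, so that $\delta=\sum_j\pi_j\delta_j$. Multiply $d_{ij}\le d_{ik}+d_{jk}$ by $\min\{A_{ik},A_{jk}\}$ and sum over $k$. These minima sum to $1-d_{ij}$, so
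\begin{equation}\label{eq:gap}
d_{ij}(1-d_{ij})\le\delta_i+\delta_j .
\end{equation}
Call $j$ \emph{good} if $\delta_j<1/9$. By \eqref{eq:gap}, the distance between two good classes is never in $[1/3,2/3]$. Hence $d_{ij}<1/3$ is an equivalence relation on the good classes. Take its equivalence classes as blocks, and add each remaining class to the block of a nearest good class. If no class is good, use a single block. We claim that
\begin{equation}\label{eq:blocks}
d_{ij}\le9(\delta_i+\delta_j)\quad\text{for }i\in B(j),
\qquad\text{and}\qquad
\sum_{k\notin B(j)}A_{jk}\le9\delta_j .
\end{equation}
The first bound is trivial unless $i$ and $j$ are both good, and then it follows from \eqref{eq:gap} and $d_{ij}<1/3$. The second is trivial unless $j$ is good. In that case, suppose $d_{jk}\le1/3$. The class $k$ shares its block with a good class $i$ such that $d_{ik}\le d_{jk}$. Then $d_{ij}\le2/3$, so $i$ and $k$ belong to $B(j)$. Thus every $k\notin B(j)$ has $d_{jk}>1/3$, and Markov's inequality proves the claim.

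Let $\bar A^B=\sum_{i\in B}\pi_i^BA^{(i)}$. By convexity and \eqref{eq:blocks},
\[
\sum_j\pi_j\TV\big(A^{(j)},\bar A^{B(j)}\big)\le\sum_B\pi(B)\sum_{i,j\in B}\pi_i^B\pi_j^Bd_{ij}\le18\delta .
\]
Let $(J,J')$ have law $\pi_jA_{jk}$. Then $\sum_B\pi(B)\TV(\bar A^B,\pi^B)$ is the total variation distance between the laws of $(B(J),J')$ and $(B(J),J)$. Comparing both with $(B(J'),J')$, we bound it by
\[
\PP\big(B(J')\ne B(J)\big)+\TV(\pi A,\pi)\le9\delta+\TV(\pi A,\pi).
\]
The lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
We have $\TV(\pi A,\pi)=\frac12\|\E(\Phi-\eta)\|_1\le\frac12\CE_1$. Lemmas~\ref{lem:linear} and~\ref{lem:round} therefore give a partition $\cP^*$ with
\begin{equation}\label{eq:star}
D(\cP^*)\le55\,(\CE_1+\Gamma).
\end{equation}
Since $\Gamma\le\rho+s^2$, this proves the bound on $\min D$.

For an arbitrary partition $\cP$, put $\Psi=\pi^{B(Y)}$ and $\eta'=\E[Z\mid\Phi,B(Y)]$. On the event $\{\Phi=x,\ B(Y)=B\}$, Bayes' rule gives $\eta'_j=\pi_j^B\mu_j(x)/\mu_B(x)$. Hence
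\[
\E\|\eta'-\Psi\|_1=2T(\cP),\qquad\text{while}\qquad \E\|\Phi-\Psi\|_1\le\tau+2D(\cP).
\]
As $\eta=\E[\eta'\mid\Phi]$, Jensen's inequality yields
\[
\CE_1\le\E\|\eta'-\Phi\|_1\le2T(\cP)+2D(\cP)+\tau ,
\]
which is the upper bound.

For the lower bound, note that $\eta'$ is the probability vector $\eta$ conditioned on $B(Y)$, and that $\Psi$ is supported on $B(Y)$. Therefore
\[
\|\eta'-\eta\|_1=2\sum_{j\notin B(Y)}\eta_j\le\|\eta-\Psi\|_1 .
\]
It follows that $T(\cP)\le\E\|\eta-\Psi\|_1\le\CE_1+\tau+2D(\cP)$. Take $\cP=\cP^*$ and use \eqref{eq:star} with $\Gamma\le\tau/2$:
\[
\Lambda\le\CE_1+\tau+3D(\cP^*)\le166\,(\CE_1+\tau).\qedhere
\]
\end{proof}

For independent crowds with $s\to0$ we have $\tau\to0$. Since the prior is fixed and positive, Theorem~\ref{thm:partition} then says that $\CE_1\to0$ if and only if there are partitions $\cP_R$ with
\begin{equation}\label{eq:criterion}
D(\cP_R)\to0\qquad\text{and}\qquad\max_j\max_{k\in B(j)}\TV(\mu_j,\mu_k)\to0 .
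\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
By Theorem~\ref{thm:finite}(a), $A\to I$ always implies $\CE_1\to0$. Suppose that $\liminf d_R/s>0$ and $\CE_1\to0$, and take $\cP_R$ as in \eqref{eq:criterion}. By \eqref{eq:V}, $f_{jk}(\Phi)$ has means $\pm d_{jk}/2$ under $\PP_j$ and $\PP_k$, and variance at most $s^2/4$ under both. The Cauchy--Schwarz inequality gives
\[
d_{jk}^2=\Big(\sum_xf_{jk}(x)(\mu_j(x)-\mu_k(x))\Big)^2\le\TV(\mu_j,\mu_k)\,(d_{jk}^2+s^2).
\]
Suppose that $j\ne k$ share a block for infinitely many $R$. Along these $R$, $D(\cP_R)\to0$ gives $A_{jk}\ge\pi_k-o(1)$. So the pair is eventually confusable and $d_{jk}\ge d_R$. Then $\TV(\mu_j,\mu_k)$ stays away from zero, contrary to \eqref{eq:criterion}. Hence $\cP_R$ eventually consists of singletons, and $\eps=D(\cP_R)\to0$.

Conversely, suppose that $d_R/s\to0$ along a subsequence. Use the crowds of Proposition~\ref{prop:sharp}(iii) on that subsequence, and perfect annotators elsewhere. Then $\CE_1\to0$, but $\limsup\eps=1/2$.
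\end{proof}

\begin{lemma}\label{lem:fourier}
Fix $j$ and $k$. For Majority Vote along any sequence of independent crowds, $\TV(\mu_j,\mu_k)\to0$ if and only if $\kappa_n(j,k)\to0$ for every $n\ge1$.
\end{lemma}

\begin{proof}
The prior plays no role here, and $\pi$ denotes the circle constant. Write $\kappa_n=\kappa_n(j,k)$. Let $N\in\mathbb Z^{K-1}$ count the votes for the first $K-1$ classes, so that $N$ and $\Phi$ determine each other. For $a\in\{j,k\}$, let $m_a$ and $\Sigma_a$ be its mean and covariance under $\PP_a$, and put $Q=I+\Sigma_j+\Sigma_k$.

Identify $v\in\mathbb R^{K-1}$ with $(v,0)$. Then $\langle v,N\rangle=\sum_rv_{Y_r}$ has cumulants $c_n^a(v)$ under $\PP_a$, and the constraint defining $\kappa_n$ is $v^\top Qv\le1$. If $v^\top Qv\le L^2$, then under $\PP_a$ the variable $\langle v,N-m_a\rangle$ is a sum of independent centered terms bounded by $2L$, with total variance at most $L^2$. Bernstein's inequality gives constants $b_L,C_L>0$, depending only on $L$, such that
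\begin{equation}\label{eq:exp}
\E_a\exp\big(b_L|\langle v,N-m_a\rangle|\big)\le C_L .
\end{equation}

\emph{Direct implication.} For each $R$ choose $v$ attaining $\kappa_n$, and let $W=\langle v,N-m_j\rangle$. Under each law, $W$ is within $2$ of its mean with probability at least $3/4$. Thus $|\E_kW|\le4$ once $\TV(\mu_j,\mu_k)<1/2$. By \eqref{eq:exp}, each moment of $W$ is then bounded under both laws. For every integer $q\ge1$,
\[
|\E_jW^q-\E_kW^q|^2\le2\TV(\mu_j,\mu_k)\,\big(\E_jW^{2q}+\E_kW^{2q}\big)\to0 .
\]
Cumulants are polynomials in the moments, so $\kappa_n\to0$.

\emph{Converse implication.} Define
\[
\varphi_a(u)=\E_a\exp\big(\mathrm i\langle Q^{-1/2}u,N-m_j\rangle\big).
\]
Fix $u$. The $n$th cumulants of $\langle Q^{-1/2}u,N-m_j\rangle$ under the two laws differ by at most $\|u\|_2^n\kappa_n\to0$. By \eqref{eq:exp} and $\kappa_1\to0$, both laws have a uniformly bounded exponential moment. So every subsequence has a further one along which both converge, weakly and in all moments. The two limits have the same moments and a finite exponential moment, so they coincide. Hence $\varphi_j(u)-\varphi_k(u)\to0$ for each $u$.

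We next find a dominating function. Let
\[
U=\big\{v\in\mathbb R^{K-1}:\ |v_l-v_{l'}|\le2\pi(1-1/K)\text{ for all }l,l'\in[K]\big\}.
\]
This set is bounded because $v_K=0$. It meets every coset of $2\pi\mathbb Z^{K-1}$, because $K$ points on the unit circle leave an empty open arc of length at least $2\pi/K$. Choose $c=c(K)>0$ such that $1-\cos t\ge ct^2$ for $|t|\le2\pi(1-1/K)$. If $v\in U$ and $Y'_r$ is an independent copy of $Y_r$ under $\PP_a$, then
\[
\big|\E_ae^{\mathrm i\langle v,N\rangle}\big|^2=\prod_r\E_a\cos(v_{Y_r}-v_{Y'_r})\le\exp(-2c\,v^\top\Sigma_av).
\]
Once $\kappa_2\le1/2$, we have $2v^\top\Sigma_av\ge\frac12v^\top Qv-\|v\|_2^2$. Therefore $|\varphi_a(u)|^2\le C(K)\,e^{-c\|u\|_2^2/2}$ on $Q^{1/2}U$. Parseval's identity and dominated convergence now give
\begin{equation}\label{eq:parseval}
\sum_x\big(\PP_j(N=x)-\PP_k(N=x)\big)^2
\le\frac1{\sqrt{\det Q}}\int_{Q^{1/2}U}|\varphi_j-\varphi_k|^2\,du
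=o\Big(\frac1{\sqrt{\det Q}}\Big).
\end{equation}

Let $E_L=\{x:\|Q^{-1/2}(x-m_j)\|_2\le L\}$. Since $Q\succeq I$, the unit cubes centered at the lattice points of $E_L$ lie in $E_{L+\sqrt K}$. So there are at most $C(K,L)\sqrt{\det Q}$ such points. By \eqref{eq:parseval} and Cauchy--Schwarz, they contribute $o(1)$ to the total variation distance. By Markov's inequality, $\PP_a(N\notin E_L)\le(K+\kappa_1^2)/L^2$. Hence $\limsup\TV(\mu_j,\mu_k)\le K/L^2$ for every $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Use \eqref{eq:criterion}, and consider each pair $j,k$ along the values of $R$ for which it lies in one block. Part (a) is then Lemma~\ref{lem:fourier}.

In (b), $\Phi_l$ determines the set of annotators who voted for $l$. So $\TV(\mu_j,\mu_k)$ is the distance between the two product laws of $(Y_1,\dots,Y_R)$. Their affinity satisfies $1-H(j,k)/2\le\alpha\le e^{-H(j,k)/2}$. By \eqref{eq:hell}, the distance tends to zero if and only if $H(j,k)$ does.
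\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For every crowd,
\begin{equation}\label{eq:second}
\big|\pi_jA_{jk}-\E[\Phi_j\Phi_k]\big|=\big|\E[(\eta_j-\Phi_j)\Phi_k]\big|\le\CE_1 .
\end{equation}
For $v\in\mathbb R^K$, put $S=\langle v,\Phi\rangle$ and $m_{rj}=\E_jv_{Y_r}$. Independence and $\omega_r^2\le w\omega_r$ give
\begin{equation}\label{eq:var}
\E S^2-\sum_j\pi_j(Av)_j^2=\E\Var(S\mid Y)
\le w\Big(\sum_k(\pi A)_kv_k^2-\sum_j\pi_j\sum_r\omega_rm_{rj}^2\Big).
\end{equation}

(a) Let $A_\infty$ be a limit point. By \eqref{eq:second}, it is self-adjoint and positive semidefinite on $L^2(\pi)$. It is also stochastic, so $\pi A_\infty=\pi$ and its eigenvalues lie in $[0,1]$. Let $A_\infty v=\theta v$ with $\sum_j\pi_jv_j^2=1$. Along the subsequence, \eqref{eq:second} gives $\E S^2\to\theta$. By Jensen's inequality, $\sum_r\omega_rm_{rj}^2\ge(Av)_j^2$. Passing to the limit in \eqref{eq:var}, we obtain
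\[
\theta-\theta^2\le w_0(1-\theta^2).
\]
So $\theta=1$ or $\theta\le w_0/(1-w_0)$.

(b) Now $\CE_1=0$, so the same properties hold for $A$ itself. Take $v,\theta$ as above and put $u=R\theta$. Calibration gives $\PP(Y=j,\ \Phi_j=0)=0$, that is, $\prod_r\PP_j(Y_r\ne j)=0$. So for each $j$ some annotator is always right on class $j$, and that annotator has $m_{rj}=v_j$. The other $R-1$ values $m_{rj}$ sum to $(u-1)v_j$. Hence
\[
\sum_rm_{rj}^2\ge v_j^2\Big(1+\frac{(u-1)^2}{R-1}\Big).
\]
Multiplying \eqref{eq:var} by $R^2$ yields
\[
u(R-u)\le R-1-\frac{(u-1)^2}{R-1}=\frac{(R-u)(R+u-2)}{R-1}.
\]
If $\theta<1$, this reduces to $u(R-2)\le R-2$. Since $R\ge3$, we get $\theta\le1/R$.

\emph{Block structure.} Assume $(\mathrm S_\lambda)$, and take as blocks the connected components of the graph with edges $\{j,k\}$ such that $A_{jk}>0$. Then $A$ is block diagonal. The identity
\[
\langle v,(I-A)v\rangle_{L^2(\pi)}=\frac12\sum_{j,k}\pi_jA_{jk}(v_j-v_k)^2
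\]
shows that the eigenspace of $1$ consists of the vectors constant on blocks. The orthogonal projection $\Pi$ onto it has rows $\pi^{B(j)}$. On $L^2(\pi)$ we have $\Pi\preceq A\preceq\Pi+\lambda(I-\Pi)$. Evaluating these quadratic forms at $e_j$ gives \eqref{eq:diag}.

\emph{Sharpness.} Given a partition, let one annotator report $Y$, and let the other $R-1$ draw independently from $\pi^{B(Y)}$. For a count vector $n$ supported on a block $B$,
\[
\PP(Y=j,\ R\Phi=n)=n_j\,\pi(B)\,(R-1)!\prod_{l\in B}\frac{(\pi_l^B)^{n_l}}{n_l!}.
\]
This is proportional to $n_j$, so Majority Vote is calibrated. Here $A=\Pi+(I-\Pi)/R$, which attains the upper bound in \eqref{eq:diag}.

For $R=2$, take a uniform binary prior, one perfect annotator, and one who is right with probability $\theta$ on each class. A unanimous vote is correct, and a tie is equally likely under both classes. So the vote is calibrated, and $A$ has eigenvalues $1$ and $\theta$.
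\end{proof}

\subsection{A worked example on what the mean confusion matrix misses}\label{app:example}

Take labels $\pm1$, a uniform prior and an even $R$. As before, let $S=\sum_r\omega_rY_r$, so that $\CE_1=\E|\E[Y\mid S]-S|$. All crowds below are independent.

First, let half of the annotators be right with probability $0.9$ on each class, and the other half with probability $0.1$. Under Majority Vote, $S$ is centered and has the same law under both classes. Hence $\CE_1=\E|S|\le R^{-1/2}$, although $\eps=1/2$.

Next, keep this crowd, but move each weight by at most $R^{-2}$ so that all subset sums become distinct. Still $S\to0$ in probability. However, $S$ now reveals every annotation, and the majority of the reliable half recovers $Y$ with probability tending to one. Hence $\CE_1\to1$.

Finally, return to equal weights. Let every annotator toss a fair coin when $Y=1$. When $Y=-1$, let a fixed half answer $1$ and the other half answer $-1$. The event $S=0$ has probability one when $Y=-1$, and vanishing probability when $Y=1$. Again $\CE_1\to1$.

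In all three cases every entry of $A$ tends to $1/2$. Outside $\mathcal G$, the limit of $A$ therefore cannot decide asymptotic calibration, and the term $T$ in Theorem~\ref{thm:partition} is needed.

\end{document}
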